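\documentclass[a4paper,12pt]{article}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{geometry}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{conjecture}{Conjecture}

\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Xh}{\mathcal{X}_{\mathrm{h}}}
\newcommand{\Expand}{\operatorname{Expand}}

\title{The Regularized Relative Fractional Packing Number and the Asymptotic Spectrum of Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \textit{relative fractional packing number}
$\alpha^{*}(G|H)=\sup_{W}\alpha(G\boxtimes W)/\alpha(H\boxtimes W)$
compares two zero-error channels in the presence of an arbitrary side channel $W$. We determine its growth rate on strong powers:
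\begin{equation*}
\lim_{n\to\infty}\alpha^{*}(G^{n}|H^{n})^{1/n}=\max_{F}\frac{F(G)}{F(H)} .
\end{equation*}
Here $F$ ranges over the \textit{homogeneous} points of the asymptotic spectrum of graphs, namely those that are multiplied by $k$ when each vertex is replaced by $k$ independent copies.

We prove that these points are exactly the multiplicative limits of the ratios $\alpha(G\boxtimes W)/\alpha(W)$. We also prove that the rate above is approached with memoryless side channels, simultaneously at all blocklengths up to any bound fixed in advance. Along the way, we give a corrected form of Taziki's conjecture on when $\alpha^{*}(G|H)\le1$, and we characterize all pairs of graph parameters that are dual with respect to $\alpha$, answering a question of Ac\'in, Duan, Roberson, Sainz and Winter. For one side channel used with unbounded blocklength, we prove only the upper bound.
\end{abstract}

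\section{Introduction}
A noisy channel with confusability graph $G$ can carry $\alpha(G)$ messages without error, and two channels used together are described by the strong product of their graphs \cite{shannon}. The independence number is not multiplicative, so the worth of a channel depends on what it is used with. Rosenfeld \cite{rosenfeld} and Hales \cite{hales} showed that the largest value of $\alpha(G\boxtimes W)/\alpha(W)$ is the fractional packing number $\alpha^{*}(G)$.

Alipour and Gohari extended this comparison to two graphs (see \cite{agt}, now joint with Taziki). They expressed $\alpha^{*}(G|H)$ by a linear program and showed that it bounds the ratio of the Shannon capacities of $G$ and $H$, as well as the ratios of five other parameters. Taziki \cite{taziki} conjectured that $\alpha^{*}(G|H)\le1$ holds only if $G$ can be built from $H$ by three elementary operations. He also asked for a construction of a side channel $W$ for which $\alpha(G\boxtimes W)/\alpha(W)$ is the Lov\'asz number of $G$.

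Graphs can also be compared through Zuiddam's \textit{asymptotic spectrum} \cite{zuiddam}. This is the set of all normalized graph parameters that are monotone, additive and multiplicative, and its pointwise minimum is the Shannon capacity. Its points are defined by axioms, while $\alpha^{*}(G|H)$ is defined by codes. This paper identifies the exact relation between the two comparisons.

\subsection{Our Contribution}
Our main result, Theorem \ref{th:main}, shows that for all nonempty graphs $G$ and $H$,
\begin{equation*}
\lim_{n\to\infty}\alpha^{*}(G^{n}|H^{n})^{1/n}
=\max_{F\in\Xh}\frac{F(G)}{F(H)}
=\inf_{M\ge1}\ \sup_{W}\ \min_{1\le n\le M}
\left(\frac{\alpha((G\boxtimes W)^{n})}{\alpha((H\boxtimes W)^{n})}\right)^{1/n},
\end{equation*}
where $\Xh$ is the set of homogeneous spectral points. This number bounds the ratio of Shannon capacities with any side channel. It never exceeds $\alpha^{*}(G|H)$, and it is strictly smaller already for $G=C_7$ and $H=C_5$.

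Behind this is a description of everything that a side channel can measure. A graph parameter is a pointwise limit of ratios $\alpha(G\boxtimes W)/\alpha(W)$ if and only if it is normalized, monotone, additive and homogeneous (Theorem \ref{th:limits}). Thus the Lov\'asz number, the fractional Haemers bounds and all other homogeneous spectral points are limits of ratios of independence numbers. One sequence of side channels serves all graphs $G$ and all blocklengths. To handle the blocklengths, we show that the first $M$ strong powers of one graph can imitate $M$ arbitrary, unrelated side channels (Theorem \ref{th:powers}).

The same tools settle the questions mentioned above. The conjecture of \cite{taziki} is false, even for vertex-transitive graphs, but becomes true after a blow-up (Corollary \ref{cor:expand}). The Lov\'asz number is realized to any accuracy by a side channel read off from its semidefinite program (Remark \ref{rem:theta}). We also characterize the dual pairs for $\alpha$ (Theorem \ref{th:dual}), a problem left open in \cite[Section 3]{acin}.

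In the last expression above, $W$ may depend on the bound $M$. We have not proved that the same value is approached by ratios of Shannon capacities, where $W$ is fixed and the blocklength tends to infinity. This is Conjecture \ref{conj}.

The closest earlier works are \cite{agt} and \cite{acin}. Theorem \ref{th:blowup} is the dual form of the linear program of \cite{agt}, and a similar duality is known for valued constraint satisfaction problems \cite{crz}. The use of a weighted complement as the side channel goes back to \cite{rosenfeld,hales} for $\alpha^{*}$, and to \cite{acin} for the Lov\'asz number and two of its variants. Our passage to high powers uses Strassen's duality theorem \cite{strassen} in the manner of \cite{zuiddam}. The construction for Theorem \ref{th:powers} builds on two ideas of Alon and Lubetzky: random graphs whose independence numbers jump at prescribed powers \cite{al1}, and channels that are useful only in prescribed coalitions \cite{al2}.

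\section{Preliminaries}
All graphs are finite and simple, $|G|$ is the number of vertices of $G$, and $G^{c}$ is its complement. Two vertices are \textit{separated} if they are distinct and not adjacent. The strong product $G\boxtimes H$ has vertex set $V(G)\times V(H)$, and two of its vertices are separated exactly when they are separated in some coordinate. We write $G^{n}$ for the $n$-th strong power, $G\sqcup H$ for the disjoint union, and $kG$ for the disjoint union of $k$ copies of $G$. The Shannon capacity and the relative fractional packing number are
\[
\Theta(G)=\lim_{n\to\infty}\alpha(G^{n})^{1/n},\qquad
\alpha^{*}(G|H)=\sup_{W}\frac{\alpha(G\boxtimes W)}{\alpha(H\boxtimes W)} .
\]
Graphs that occur in a ratio are always assumed to be nonempty, that is, to have a vertex.

Following \cite{taziki}, $\Expand(H)$ consists of the graphs obtained from $H$ by repeatedly deleting vertices, adding edges, and replacing vertices by cliques. We write $G\le H$ for $G\in\Expand(H)$. This holds if and only if some map $V(G)\to V(H)$ sends separated pairs to separated pairs. Indeed, each operation provides such a map. Conversely, given the map, delete the vertices outside its image, replace every other vertex by a clique on its preimage, and add the missing edges.

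Let $\N=\{0,1,2,\dots\}$. For $t\in\N^{V(G)}$, the \textit{blow-up} $G[t]$ has vertices $(v,i)$ with $1\le i\le t_v$, and $(u,i)$ is adjacent to $(v,j)$ exactly when $uv\in E(G)$. For an integer $k$ we put $G[k]=G[k\one]$, where $\one$ is the all-ones vector. Directly from the definition,
\begin{equation}\label{eq:blow}
G[s]\le G[s+t]\le G[s]\sqcup G[t],\qquad G[kt]\cong (G[t])[k].
\end{equation}

\begin{definition}
A \emph{parameter} is a function $f$ from isomorphism classes of graphs to $[0,\infty)$ that vanishes exactly on the graph with no vertices. It is
\begin{itemize}
\item \emph{normalized} if $f(K_1)=1$;
\item \emph{monotone} if $G\le H$ implies $f(G)\le f(H)$;
\item \emph{subadditive} if $f(G\sqcup H)\le f(G)+f(H)$, and \emph{additive} if equality always holds;
\item \emph{multiplicative} if $f(G\boxtimes H)=f(G)f(H)$;
\item \emph{homogeneous} if $f(G[k])=kf(G)$ for all $k\ge1$.
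\end{itemize}
A \emph{spectral point} is a normalized, monotone, additive and multiplicative parameter. The set of homogeneous spectral points is denoted by $\Xh$.
\end{definition}

The fractional packing number, the Lov\'asz number $\vartheta$ \cite{lovasz} and the fractional Haemers bounds \cite{bukhcox} are spectral points \cite{zuiddam}. They are also multiplicative under the lexicographic product \cite{fritz}, and hence homogeneous. The behaviour of spectral points under this product is studied further in \cite{vrana}. We do not assume that every spectral point is homogeneous.

\begin{lemma}\label{lem:basic}
For every nonempty graph $W$, the parameter $G\mapsto\alpha(G\boxtimes W)$ is monotone, additive and homogeneous.
\end{lemma}
\begin{proof}
If $\varphi:V(G)\to V(H)$ preserves separation, then so does $(g,w)\mapsto(\varphi(g),w)$. This gives monotonicity. Additivity holds because $\boxtimes$ distributes over $\sqcup$. Since $G[k]\le kG$, we get $\alpha(G[k]\boxtimes W)\le k\,\alpha(G\boxtimes W)$. Conversely, if $I$ is independent in $G\boxtimes W$, then $\{((g,i),w):(g,w)\in I,\ 1\le i\le k\}$ is independent in $G[k]\boxtimes W$.
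\end{proof}

We will use the following two known theorems.

\begin{theorem}[Strassen \cite{strassen}; see also \cite{zuiddam}]\label{th:strassen}
Let $S\supseteq\N$ be a commutative semiring with a preorder $\preceq$ that restricts to the usual order on $\N$. Suppose that $a\preceq b$ implies $a+c\preceq b+c$ and $ac\preceq bc$, and that for all $a$ and all $b\ne0$ there is $r\in\N$ with $a\preceq rb$. If $F(a)\le F(b)$ for every $\preceq$-monotone semiring homomorphism $F:S\to[0,\infty)$, then there are positive integers $r_n$ with $r_n^{1/n}\to1$ and $a^{n}\preceq r_nb^{n}$ for all $n$.
\end{theorem}

\begin{theorem}[Erd\H{o}s and Rado \cite{er}]\label{th:sunflower}
Among more than $s!\,(R-1)^{s}$ distinct sets of size $s$, there are $R$ sets whose pairwise intersections are all equal.
\end{theorem}

\section{Calculating with Side Channels}
We first express $\alpha^{*}(G|H)$ through blow-ups. We then construct a side channel from a given parameter, and finally make the side channel memoryless.

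\subsection{A Formula in Terms of Blow-ups}
The independence number of a product with a blown-up complement can be described exactly.

\begin{lemma}\label{lem:test}
For all graphs $G$ and $B$ and every $a\in\N^{V(G)}$,
\[
\alpha(B\boxtimes G^{c}[a])=\max\{\,a\cdot t:\ t\in\N^{V(G)},\ G[t]\le B\,\}.
\]
\end{lemma}
\begin{proof}
The $a\cdot t$ vertices $((v,i),(v,j))$ form an independent set in $G[t]\boxtimes G^{c}[a]$. By Lemma \ref{lem:basic}, the left side is therefore at least the right side.

Now let $I$ be independent in $B\boxtimes G^{c}[a]$. For each $v\in V(G)$, let $T_v$ be a largest one among the sets $\{b:(b,(v,j))\in I\}$ with $1\le j\le a_v$. If $a_v=0$, let $T_v=\emptyset$. With $t_v=|T_v|$ we have $|I|\le a\cdot t$.

Each $T_v$ is independent in $B$. If $u$ and $v$ are separated in $G$, then their copies are adjacent in $G^{c}[a]$, so every vertex of $T_u$ is separated from every vertex of $T_v$. Sending $(v,i)$ to the $i$-th element of $T_v$ thus shows that $G[t]\le B$.
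\end{proof}

\begin{theorem}\label{th:blowup}
For all nonempty graphs $G$ and $H$,
\[
\alpha^{*}(G|H)=\min\left\{\frac pq:\ p,q\ge1\text{ integers},\ G[q]\in\Expand(pH)\right\}.
\]
\end{theorem}
\begin{proof}
If $G[q]\le pH$, then Lemma \ref{lem:basic} gives $q\,\alpha(G\boxtimes W)\le p\,\alpha(H\boxtimes W)$ for every $W$. Hence $\alpha^{*}(G|H)\le p/q$.

For the converse, let $\mathcal T=\{t:G[t]\le H\}$. This set contains the unit vectors, and it is finite because $t_v\le\alpha(H)$. By linear programming duality, the two numbers
\[
\max\{a\cdot\one:\ a\ge0,\ a\cdot t\le1\ \ \forall t\in\mathcal T\},\qquad
\min\Big\{\sum_{t\in\mathcal T}\lambda_t:\ \lambda\ge0,\ \sum_{t\in\mathcal T}\lambda_tt\ge\one\Big\}
\]
have a common value $r>0$, attained at rational points $a$ and $\lambda$. Let $q$ be a common denominator of their entries.

For $W=G^{c}[qa]$, Lemma \ref{lem:test} gives $\alpha(H\boxtimes W)\le q$ and $\alpha(G\boxtimes W)\ge qr$. Thus $\alpha^{*}(G|H)\ge r$. On the other hand, \eqref{eq:blow} gives
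\[
G[q]\le G\Big[\sum_{t}q\lambda_tt\Big]\le\bigsqcup_{t}(q\lambda_t)\,G[t]\le (qr)H .
\]
So $p=qr$ is admissible and satisfies $p/q\le\alpha^{*}(G|H)$.
\end{proof}

\begin{corollary}\label{cor:expand}
We have $\alpha^{*}(G|H)\le1$ if and only if $G[k]\in\Expand(kH)$ for some $k\ge1$.
\end{corollary}

\begin{remark}
Conjecture 1 of \cite{taziki} says that $k=1$ always suffices. The familiar gap between the chromatic number and its fractional version already rules this out. Note that $\alpha^{*}(G|sK_1)=\alpha^{*}(G)/s$, while $G\le sK_1$ means that $s$ cliques cover $G$. The vertex-transitive graph $G=2C_5$ has $\alpha^{*}(G|5K_1)=1$, but six cliques are needed to cover it.
\end{remark}

\subsection{Side Channels from Graph Parameters}
The weights in Lemma \ref{lem:test} can be taken from a tangent plane of the parameter.

\begin{lemma}\label{lem:tangent}
Let $f$ be a monotone, subadditive and homogeneous parameter, and let $G$ be nonempty. There is $a\in[0,\infty)^{V(G)}$ such that $a\cdot\one=f(G)$ and $a\cdot t\le f(G[t])$ for all $t\in\N^{V(G)}$. For every integer $N\ge1$, the graph $W=G^{c}[\lfloor Na\rfloor]$ satisfies
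\[
\alpha(G\boxtimes W)\ge Nf(G)-|G|,\qquad
\alpha(B\boxtimes W)\le Nf(B)\quad\text{for every graph }B .
\]
\end{lemma}
\begin{proof}
Put $\phi(t)=f(G[t])$. By \eqref{eq:blow},
\[
\phi(s)\le\phi(s+t)\le\phi(s)+\phi(t),\qquad \phi(kt)=k\phi(t).
\]
In particular $|\phi(s)-\phi(t)|\le f(K_1)\|s-t\|_1$. So $\phi$ extends to nonnegative rational vectors by scaling, and then to $[0,\infty)^{V(G)}$ by continuity. The extension is convex, nondecreasing and positively homogeneous.

Let $a$ be a subgradient of $\phi$ at the interior point $\one$, so that $\phi(t)\ge\phi(\one)+a\cdot(t-\one)$ for all $t\ge0$. Taking $t=0$ and $t=2\cdot\one$ gives $a\cdot\one=\phi(\one)$, and hence $a\cdot t\le\phi(t)$. Taking $t=\one-e_v$, where $e_v$ is a unit vector, gives $a_v\ge0$.

The two inequalities now follow from Lemma \ref{lem:test}. For the first, use $t=\one$. For the second, if $G[t]\le B$, then $\lfloor Na\rfloor\cdot t\le Nf(G[t])\le Nf(B)$.
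\end{proof}

Ac\'in et al.\ \cite{acin} call two parameters $f$ and $g$ \textit{(asymptotically) dual with respect to $\alpha$} if the inequality $\alpha(G\boxtimes W)\le f(G)g(W)$ holds and is sharp in each variable. In other words,
\begin{equation}\label{eq:dual}
f(G)=\sup_{W}\frac{\alpha(G\boxtimes W)}{g(W)},\qquad
g(W)=\sup_{G}\frac{\alpha(G\boxtimes W)}{f(G)} .
\end{equation}
They discuss three examples: $(\alpha,\alpha^{*})$, $(\vartheta,\vartheta)$, and the pair formed by Schrijver's and Szegedy's variants of $\vartheta$.

\begin{theorem}\label{th:dual}
A parameter $f$ belongs to a dual pair if and only if it is monotone, subadditive and homogeneous. Its partner is then given by the second formula in \eqref{eq:dual}.
\end{theorem}
\begin{proof}
The three properties follow from the first formula in \eqref{eq:dual} and Lemma \ref{lem:basic}.

Conversely, suppose that $f$ has them, and define $g$ by the second formula. It is finite, because $\alpha(G\boxtimes W)\le|W|\alpha(G)$ and $f(G)\ge f(K_1)\alpha(G)$. By definition, $\alpha(G\boxtimes W)/g(W)\le f(G)$ for all $W$. For large $N$, the graph $W$ of Lemma \ref{lem:tangent} is nonempty and has $g(W)\le N$. So its ratio is at least $f(G)-|G|/N$, and letting $N\to\infty$ proves the first formula.
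\end{proof}

For an additive parameter, we can treat many graphs at once and use $\alpha(W)$ itself as the denominator.

\begin{theorem}\label{th:represent}
Let $f$ be a normalized, monotone, additive and homogeneous parameter. For all graphs $G_1,\dots,G_r$ and every integer $N\ge1$, there is a graph $W$ with $\alpha(W)=N$ such that
\[
\frac{\alpha(B\boxtimes W)}{\alpha(W)}\le f(B)\quad\text{for every graph }B,
\qquad
\frac{\alpha(G_j\boxtimes W)}{\alpha(W)}\ge f(G_j)-\frac{|G_j|}{N}\quad\text{for all }j .
\]
\end{theorem}
\begin{proof}
Put $G_0=K_1$ and apply Lemma \ref{lem:tangent} to $G=G_0\sqcup G_1\sqcup\dots\sqcup G_r$. Let $\one_j$ be the indicator vector of $V(G_j)$. Since $G[\one_j]=G_j$, we have $a\cdot\one_j\le f(G_j)$. By additivity, both sides sum to $f(G)$, so equality holds for every $j$. Lemma \ref{lem:test} now gives
\[
\alpha(G_j\boxtimes W)\ge\lfloor Na\rfloor\cdot\one_j\ge Nf(G_j)-|G_j| .
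\]
The vertex of $G_0$ has weight exactly $1$, so $\alpha(W)\ge N$. Finally, Lemma \ref{lem:tangent} gives $\alpha(B\boxtimes W)\le Nf(B)$ for every $B$. The choice $B=K_1$ shows that $\alpha(W)\le N$.
\end{proof}

\begin{remark}\label{rem:theta}
For $f=\vartheta$, the number $\vartheta(G[t])$ is the weighted Lov\'asz number of $G$ \cite[Lemma 5]{acin}. This is the maximum of $a\cdot t$ over the theta body of $G$ \cite{gls}. Hence $a$ can be any maximizer of $a\cdot\one$ over that body, which is a semidefinite program. For a single graph, $W$ is essentially the construction of \cite{acin} applied after adding an isolated vertex. This provides the construction requested in \cite{taziki}. Some error is unavoidable, since $\vartheta(C_5)=\sqrt5$ is irrational.
\end{remark}

\subsection{Memoryless Side Channels}
The side channel in $\alpha^{*}(G^{n}|H^{n})$ is an arbitrary graph, whereas $n$ uses of a memoryless side channel give a strong power $W^{n}$. We now show that this restriction costs nothing. The idea is to build $m$ graphs whose product acts as a large noiseless channel, while products of a bounded number of them are almost useless if one of them is omitted.

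Fix $M\ge1$ and disjoint sets $V_1,\dots,V_M$. For each $m$, colour the pairs of elements of $V_m$ with the colours $1,\dots,m$. For $1\le j\le m$, let $A_{m,j}$ be the graph on $V_m$ whose \textit{separated} pairs are the pairs of colour $j$. We call $m$ the \textit{level} of this graph.

\begin{definition}
A vertex $x$ of a product $A_{m_1,j_1}\boxtimes\dots\boxtimes A_{m_k,j_k}$ is \emph{tied} if there are $m$ and $v\in V_m$ such that $\{j_i:x_i=v\}=\{1,\dots,m\}$. Otherwise it is \emph{untied}.
\end{definition}

\begin{lemma}\label{lem:colour}
For every $M$ there is a constant $C_M\ge1$ with the following property. If $N\ge2$ and $|V_m|\le N$ for all $m$, then the colourings can be chosen so that every independent set in every product of at most $M$ graphs $A_{m,j}$, with repetitions allowed, has at most $C_M(\log_2N)^{M}$ untied vertices.
\end{lemma}
\begin{proof}
Choose all colours independently and uniformly. Let $r=\lceil c\log_2N\rceil\ge2$, where $c$ depends only on $M$ and is chosen below.

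Fix a product of at most $M$ factors. The \textit{pattern} of a vertex $x$ is the partition of its positions in which $i$ and $i'$ lie in the same class when $x_i=x_{i'}$. Call a family of $r$ distinct untied vertices \textit{clean} if the following hold:
\begin{enumerate}
\item all its members have the same pattern;
\item on each class, the members take either one common value or $r$ distinct values, and in the latter case we call the class \textit{free};
\item the values taken on the free classes, over all members and all free classes, are pairwise distinct.
\end{enumerate}

We first show that, with positive probability, no clean family is independent. Let $x$ and $y$ be two members of a clean family. Each free class determines a pair $\{x_i,y_i\}$ inside some $V_m$. Since $x$ is untied, one of the colours $1,\dots,m$ is not of the form $j_i$ with $i$ in this class. If the pair receives that colour, then $x$ and $y$ are adjacent in every position of the class. If this happens for every free class, then $x$ and $y$ are adjacent in the product.

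By the third condition, different choices of a free class and of $\{x,y\}$ involve different coloured pairs. So each two members are adjacent with probability at least $M^{-M}$, and these events are independent. There are at most $(M^2+1)^{M}$ products, and at most $N^{Mr}$ families in each. The expected number of independent clean families is therefore at most
\[
(M^2+1)^{M}\,N^{Mr}\exp\left(-M^{-M}\binom r2\right).
\]
This is less than $1$ if $c$ is large enough in terms of $M$. Fix colourings with no independent clean family.

It remains to find a clean family in every large set of untied vertices. Put $R=(M^2+1)r$ and consider more than $M^{M}M!\,R^{M}$ untied vertices of one product. More than $M!\,R^{M}$ of them have the same pattern. Represent each of these by its set of pairs (class, value). Theorem \ref{th:sunflower} gives $R$ of them that, on each class, are either all equal or pairwise distinct.

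Take one of these $R$ vertices and two free classes. At most one other vertex takes on the second class the value that the given vertex takes on the first. So each vertex shares a value on a free class with at most $M^2$ others, and a greedy choice gives $r$ vertices that share no such values. The values of a single vertex on different classes are distinct by definition. These $r$ vertices form a clean family, so the original set is not independent.
\end{proof}

\begin{theorem}\label{th:powers}
For all nonempty graphs $U_1,\dots,U_M$ and every $\varepsilon>0$, there is a graph $W$ such that, for every graph $B$ and every $1\le m\le M$,
\[
\left|\frac{\alpha(B\boxtimes W^{m})}{\alpha(W^{m})}-\frac{\alpha(B\boxtimes U_m)}{\alpha(U_m)}\right|\le\varepsilon|B| .
\]
\end{theorem}
\begin{proof}
Let $N_0\ge2$ be a large integer, and put $N_m=N_{m-1}^{M+1}$ for $1\le m\le M$. Apply Lemma \ref{lem:colour} with $|V_m|=N_m$, and write $L=C_M(\log_2N_M)^{M}$ and $u=\max_m|U_m|$. Define
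\[
D_{m,1}=A_{m,1}\boxtimes U_m,\qquad D_{m,j}=A_{m,j}\ \ (2\le j\le m),\qquad
W=\bigsqcup_{1\le j\le m\le M}D_{m,j}.
\]
Fix $m\le M$. The graph $W^{m}$ is a disjoint union of at most $M^{2M}$ graphs $P$, each an ordered product of $m$ of the graphs $D_{l,j}$. We estimate $\alpha(B\boxtimes P)$ in two cases.

\medskip\noindent
\textbf{Case 1: the factors of $P$ are $D_{m,1},\dots,D_{m,m}$ in some order.}
There are $m!$ such products, and each satisfies
\[
B\boxtimes P\cong(B\boxtimes U_m)\boxtimes A,\qquad A=A_{m,1}\boxtimes\dots\boxtimes A_{m,m}.
\]
The tied vertices of $A$ are the $N_m$ constant tuples. They are pairwise separated, because every pair in $V_m$ has a colour. Hence $\alpha(B\boxtimes P)\ge N_m\,\alpha(B\boxtimes U_m)$.

Now take any independent set in $(B\boxtimes U_m)\boxtimes A$. Each tied vertex of $A$ occurs in at most $\alpha(B\boxtimes U_m)$ of its elements. By Lemma \ref{lem:colour}, each vertex of $B\boxtimes U_m$ occurs together with at most $L$ untied vertices. Therefore
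\[
N_m\,\alpha(B\boxtimes U_m)\le\alpha(B\boxtimes P)\le N_m\,\alpha(B\boxtimes U_m)+|B|uL .
\]

\medskip\noindent
\textbf{Case 2: $P$ is any other product.}
Let $A'$ be the product of the graphs $A_{l,j}$ of level $l\ge m$ that occur in $P$, counted with multiplicity. Put $A'=K_1$ if there are none. A tied vertex of $A'$ would require all $l$ graphs of some level $l\ge m$ to occur. Since $P$ has only $m$ factors, this happens only in Case 1. So $\alpha(A')\le L$.

The remaining factors of $B\boxtimes P$ are $B$, at most $m$ graphs $U_l$, and at most $m$ graphs $A_{l,j}$ with $l<m$. Using $\alpha(X\boxtimes A')\le|X|\,\alpha(A')$ for their product $X$, we obtain
\[
\alpha(B\boxtimes P)\le|B|\,u^{M}N_{m-1}^{M}L\le|B|\,u^{M}L\,\frac{N_m}{N_0}.
\]

\medskip
Put $\delta=M^{2M}u^{M}L/N_0$. Summing over all $P$ gives
\[
\alpha(B\boxtimes U_m)\le\frac{\alpha(B\boxtimes W^{m})}{m!\,N_m}\le\alpha(B\boxtimes U_m)+\delta|B| .
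\]
Write $x=\alpha(B\boxtimes U_m)$ and $y=\alpha(U_m)$, so that $y\ge1$ and $x\le|B|y$. Applying the last display to $B$ and to $K_1$, we get
\[
\frac xy-\delta|B|\le\frac{x}{y+\delta}\le\frac{\alpha(B\boxtimes W^{m})}{\alpha(W^{m})}\le\frac{x+\delta|B|}{y}\le\frac xy+\delta|B| .
\]
Finally, $L$ is a constant multiple of $(\log_2N_0)^{M}$. So $\delta\le\varepsilon$ when $N_0$ is large.
\end{proof}

\begin{corollary}\label{cor:iid}
For all nonempty graphs $G$ and $H$ and every fixed $n\ge1$,
\[
\sup_{W}\frac{\alpha((G\boxtimes W)^{n})}{\alpha((H\boxtimes W)^{n})}=\alpha^{*}(G^{n}|H^{n}).
\]
\end{corollary}
\begin{proof}
The left side is at most the right side by definition. For the converse, let $U$ be any nonempty graph. Apply Theorem \ref{th:powers} with $M=n$ and $U_1=\dots=U_n=U$, to $B=G^{n}$ and to $B=H^{n}$. As $\varepsilon\to0$, the ratio on the left tends to $\alpha(G^{n}\boxtimes U)/\alpha(H^{n}\boxtimes U)$.
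\end{proof}

We can now describe all limits of ratios of independence numbers.

\begin{theorem}\label{th:limits}
For a parameter $f$, the following are equivalent.
\begin{enumerate}
\item $f$ is normalized, monotone, additive and homogeneous.
\item There are graphs $W_1,W_2,\dots$ such that, for every graph $B$,
\[
f(B)=\lim_{k\to\infty}\frac{\alpha(B\boxtimes W_k)}{\alpha(W_k)} .
\]
\item There are graphs $W_1,W_2,\dots$ such that, for every graph $B$ and every fixed $n\ge1$,
\[
f(B)=\lim_{k\to\infty}\frac{\alpha(B\boxtimes W_k^{n})}{\alpha(W_k^{n})} .
\]
\end{enumerate}
In particular, $\Xh$ consists exactly of the multiplicative parameters that are limits of this form.
\end{theorem}
\begin{proof}
The third statement implies the second, and the second implies the first by Lemma \ref{lem:basic}.

Assume the first. Apply Theorem \ref{th:represent} with $N=k$ to the list of all graphs with at most $k$ vertices, and call the resulting graph $U$. Let $W_k$ be given by Theorem \ref{th:powers} with $M=k$, $U_1=\dots=U_k=U$ and $\varepsilon=1/k$. Whenever $k\ge\max(|B|,n)$, we have
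\[
\left|\frac{\alpha(B\boxtimes W_k^{n})}{\alpha(W_k^{n})}-f(B)\right|\le\frac{2|B|}{k}.
\]
This proves the third statement.
\end{proof}

\section{The Regularized Number and Conditions for It to Be at Most One}
We now combine these results with Strassen's theorem. Write $G\preceq H$ if $\alpha(G\boxtimes W)\le\alpha(H\boxtimes W)$ for every $W$. For nonempty graphs this means $\alpha^{*}(G|H)\le1$.

\begin{lemma}\label{lem:spectrum}
The semiring of isomorphism classes of graphs, with operations $\sqcup$ and $\boxtimes$ and preorder $\preceq$, satisfies the hypotheses of Theorem \ref{th:strassen}. Its $\preceq$-monotone homomorphisms to $[0,\infty)$ are exactly the elements of $\Xh$. Every $F\in\Xh$ satisfies $F(G)\le\alpha^{*}(G|H)\,F(H)$ for all nonempty $G$ and $H$.
\end{lemma}
\begin{proof}
The integer $k$ corresponds to $kK_1$, and $\alpha(kK_1\boxtimes W)=k\,\alpha(W)$. So $\preceq$ restricts to the usual order on $\N$. It respects $\sqcup$ by additivity. It respects multiplication by a graph $C$, because $W$ can be replaced by $C\boxtimes W$. For nonempty $H$ we have $G\preceq|G|\,H$, since
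\[
\alpha(G\boxtimes W)\le|G|\,\alpha(W)\le|G|\,\alpha(H\boxtimes W).
\]

By Lemma \ref{lem:basic}, $G\le H$ implies $G\preceq H$, and $G[k]\preceq kG\preceq G[k]$. Hence every $\preceq$-monotone homomorphism lies in $\Xh$.

Conversely, let $F\in\Xh$. By Theorem \ref{th:blowup}, we can write $\alpha^{*}(G|H)=p/q$ with $G[q]\le pH$. Then $qF(G)=F(G[q])\le pF(H)$. This is the stated inequality, and it shows that $F$ is $\preceq$-monotone.
\end{proof}

\begin{theorem}\label{th:main}
For all nonempty graphs $G$ and $H$, the following four numbers exist and are equal:
\begin{align*}
&\text{\rm(a)}\quad\lim_{n\to\infty}\alpha^{*}(G^{n}|H^{n})^{1/n},\\
&\text{\rm(b)}\quad\max_{F\in\Xh}\frac{F(G)}{F(H)},\\
&\text{\rm(c)}\quad\inf_{C}\ \alpha^{*}(G\boxtimes C\,|\,H\boxtimes C),\\
&\text{\rm(d)}\quad\inf_{M\ge1}\ \sup_{W}\ \min_{1\le n\le M}
\left(\frac{\alpha((G\boxtimes W)^{n})}{\alpha((H\boxtimes W)^{n})}\right)^{1/n}.
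\end{align*}
Here $C$ and $W$ range over nonempty graphs. We denote the common value by $\rho(G|H)$.
\end{theorem}
\begin{proof}
Every $F\in\Xh$ satisfies $1\le F(B)\le|B|$ for nonempty $B$, and the conditions that define $\Xh$ are closed in the topology of pointwise convergence. So $\Xh$ is compact. It contains $\vartheta$, and hence the maximum in (b) exists. Call it $\rho$.

\medskip\noindent
\textbf{The value of (a).} Lemma \ref{lem:spectrum} and multiplicativity give $\alpha^{*}(G^{n}|H^{n})\ge\rho^{n}$ for all $n$. Let $p$ and $q$ be positive integers with $p/q>\rho$. Then $F(qG)\le F(pH)$ for every $F\in\Xh$. By Lemma \ref{lem:spectrum} and Theorem \ref{th:strassen}, we have $(qG)^{n}\preceq r_n(pH)^{n}$ with $r_n^{1/n}\to1$. This says that $\alpha^{*}(G^{n}|H^{n})\le r_n(p/q)^{n}$. Letting $p/q$ decrease to $\rho$ shows that the limit (a) exists and equals $\rho$.

\medskip\noindent
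\textbf{The value of (c).} Lemma \ref{lem:spectrum} and multiplicativity show that (c) is at least $\rho$. For the converse we use the standard conversion of many copies into a catalyst \cite{duan}. Let $p/q>\rho$, and put $X=qG$ and $Y=pH$. By the value of (a), there is $n\ge2$ with $X^{n}\preceq Y^{n}$. With zeroth powers equal to $K_1$, define
\[
C=\bigsqcup_{j=0}^{n-1}X^{j}\boxtimes Y^{n-1-j},\qquad
Z=\bigsqcup_{j=1}^{n-1}X^{j}\boxtimes Y^{n-j}.
\]
Then
\[
X\boxtimes C\cong X^{n}\sqcup Z\preceq Y^{n}\sqcup Z\cong Y\boxtimes C .
\]
Hence $\alpha^{*}(G\boxtimes C|H\boxtimes C)\le p/q$, and (c) equals $\rho$.

\medskip\noindent
\textbf{The value of (d).} For fixed $M$, the term with $n=M$ is at most $\alpha^{*}(G^{M}|H^{M})^{1/M}$ for every $W$. So (d) is at most $\rho$. Conversely, let $F$ attain the maximum in (b), and take graphs $W_k$ for $F$ from the third statement of Theorem \ref{th:limits}. For every fixed $n$,
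\[
\lim_{k\to\infty}\frac{\alpha((G\boxtimes W_k)^{n})}{\alpha((H\boxtimes W_k)^{n})}
=\frac{F(G^{n})}{F(H^{n})}=\rho^{n}.
\]
Thus the supremum in (d) is at least $\rho$ for every $M$.
\end{proof}

Together with Theorem \ref{th:blowup} and Corollary \ref{cor:iid}, this gives an asymptotic criterion for one channel to be no better than another.

\begin{corollary}
For nonempty graphs $G$ and $H$, the following are equivalent.
\begin{enumerate}
\item $F(G)\le F(H)$ for every homogeneous spectral point $F$.
\item There are numbers $r_n$ with $r_n^{1/n}\to1$ such that $\alpha((G\boxtimes W)^{n})\le r_n\,\alpha((H\boxtimes W)^{n})$ for all $n$ and all $W$.
\item There are positive integers $k_n$ and $r_n$ with $r_n^{1/n}\to1$ such that $G^{n}[k_n]\in\Expand(r_nk_nH^{n})$ for all $n$.
\end{enumerate}
\end{corollary}
\begin{proof}
Each statement says that $\lim_n\alpha^{*}(G^{n}|H^{n})^{1/n}\le1$. This follows from Theorem \ref{th:main}, Corollary \ref{cor:iid} and Theorem \ref{th:blowup}, respectively. In the last two statements one may take $r_n=\lceil\alpha^{*}(G^{n}|H^{n})\rceil$.
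\end{proof}

We also obtain a sharper form of the capacity bound of \cite{agt}.

\begin{corollary}\label{cor:capacity}
For all nonempty graphs $G$, $H$ and $W$,
\[
\frac{\Theta(G\boxtimes W)}{\Theta(H\boxtimes W)}\le\rho(G|H)\le\alpha^{*}(G|H).
\]
\end{corollary}
\begin{proof}
The second inequality is in Lemma \ref{lem:spectrum}. For every nonempty graph $B$ we have $\alpha^{*}(K_1|B)=1/\alpha(B)$, as noted in \cite{taziki}. Indeed, $\alpha(B\boxtimes U)\ge\alpha(B)\alpha(U)$, with equality for $U=K_1$. Theorem \ref{th:main} for the pair $K_1,B$ therefore gives $\Theta(B)=\min_{F\in\Xh}F(B)$.

Choose $F\in\Xh$ with $F(H\boxtimes W)=\Theta(H\boxtimes W)$. Then
\[
\Theta(G\boxtimes W)\le F(G)F(W)\le\rho(G|H)F(H)F(W)=\rho(G|H)\,\Theta(H\boxtimes W).\qedhere
\]
\end{proof}

\begin{remark}
The second inequality can be strict. For odd $n\ge7$, Taziki \cite{taziki} showed that $\alpha^{*}(C_n|C_5)=n/4$. Every $F\in\Xh$ satisfies $F(C_n)\le\alpha^{*}(C_n)=n/2$ and $F(C_5)\ge\Theta(C_5)=\sqrt5$. Hence $\rho(C_n|C_5)\le n/(2\sqrt5)<n/4$.
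\end{remark}

\section{Open Problems and Future Directions}
By Corollary \ref{cor:iid} and Theorem \ref{th:main}, $\rho(G|H)$ is obtained by first optimizing over the memoryless side channel and then letting the blocklength grow. We expect that the two steps can be exchanged.

\begin{conjecture}\label{conj}
For all nonempty graphs $G$ and $H$,
\[
\sup_{W}\frac{\Theta(G\boxtimes W)}{\Theta(H\boxtimes W)}=\rho(G|H).
\]
\end{conjecture}

Corollary \ref{cor:capacity} proves one inequality. Our construction does not prove the other, because Theorem \ref{th:powers} controls only the first $M$ powers of $W$. In higher powers, several copies of the graphs $U_m$ occur together and may help one another. For $H=K_1$, the conjecture says that the theorem of Rosenfeld and Hales remains true, with a supremum, when $\alpha$ is replaced by $\Theta$.

A quantitative step in this direction would be to reduce the size of $W$ in part (d) of Theorem \ref{th:main}. Our side channels grow very quickly with $M$, and we do not know how small they can be for a given accuracy.

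\end{document}
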